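\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{illustration}{Illustration}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\pa}{pa}

\title{Pivotal Scores That Do Not See the Group:\\ The Geometric Price of Conditional Coverage at All Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PIT correction makes a nonconformity score independent of the features through a monotone, feature-dependent map. It thereby gives conditional coverage at every level without changing the shape of the prediction regions. We ask what remains of this when one feature, taking $K$ values, is unavailable at prediction time. Pivotal corrections still exist, but they cannot be monotone, and the regions break into pieces. At any one level, $K$ pieces are known to suffice. We show that serving all levels with one score costs a logarithmic factor. A conditional coverage gap $\eps$ is always attainable with $O(K\log(1/\eps))$ pieces. This order is optimal as soon as $K\ge 2^{\log^*(1/\eps)}$, and for every $K\ge2$ it is optimal up to a $\lfloor\log_2(K+2)\rfloor$-fold iterated logarithm of $1/\eps$. The lower bound holds for smooth densities and on average over any fixed range of levels. We also exhibit two bounded densities for which every exactly pivotal score has regions with infinitely many pieces. As a by-product, the lower bound of Chistikov and Vyalyi for re-pairing $N$ brackets rises from $\Omega(\sqrt{\log N/\log\log N})$ to $\Omega(\log N/\log\log N)$, against an upper bound of $O(\log N)$.
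\end{abstract}

\section*{Introduction}

Split conformal prediction \citep{vovk} turns a nonconformity score into prediction regions with marginal coverage. For i.i.d.\ data, \citet{laplante} shows that conditional and marginal coverage agree at all levels and calibration sizes exactly when the score is \emph{pivotal}, that is, independent of the features. He obtains such scores by composing a base score with its conditional distribution function. This Probability Integral Transform (PIT) correction has two attractive properties. It is monotone, so the regions keep their shape, and one corrected score serves every coverage level.

The correction reads all the features, and \citet{laplante} remarks, by analogy with aware algorithmic fairness, that independence from a feature calls for using it. Yet some features are recorded during training and cannot be used afterwards. A sensitive attribute may be legally excluded from the prediction, and a disease subtype may only be established later. Must a pivotal score see such a feature, and what happens to the regions if it does not?

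When the hidden feature takes $K$ values, classical results give a partial answer. By Lyapunov's convexity theorem, a pivotal score that ignores the feature exists. By a theorem of \citet{sw}, at each level some union of $K$ intervals has exactly the right probability in every group. One might therefore expect a pivotal score whose regions all consist of $O(K)$ intervals. However, the regions of a score are nested, and the Stromquist--Woodall sets need not be.

We show that nestedness has an unbounded price, and we determine it up to an iterated logarithm. Even for two groups, no bound on the number of intervals is compatible with exact pivotality. For a conditional coverage gap $\eps$, the number needed in the worst case is essentially $K\log(1/\eps)$.

\subsection*{Main Contributions}

In this paper, we:
\begin{itemize}[itemsep=0pt]
\item reduce the question to one about nested sets on which $K$ measures nearly agree (Section~\ref{sec:framework}).
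\item construct a correction that ignores the hidden feature and whose sublevel sets have $O(K\log(1/\eps))$ boundary points, with finite-sample guarantees for its plug-in version (Section~\ref{sec:upper}).
\item prove a lower bound for all such corrections, which matches the construction when $K\ge2^{\log^*(1/\eps)}$ and is otherwise within an iterated logarithm of it. This is our main result (Subsection~\ref{sub:main}).
\item give one pair of distributions that is hard at every accuracy (Subsection~\ref{sub:pair}), and use it to nearly close a gap left open by \citet{cv} (Subsection~\ref{sub:brackets}).
\end{itemize}

\section{Theoretical Framework}\label{sec:framework}

We write $\log$ for the logarithm in base $2$. Let $\lg x\coloneqq\max\{1,\log x\}$, and let $\lg^{(j)}$ be its $j$-fold iterate, with $\lg^{(0)}x=x$. For $x>1$, $\log^*x$ is the least $j$ such that $\lg^{(j)}x=1$. The symbols $d_{KS}$, $d_{TV}$ and $D_{KL}$ denote the Kolmogorov--Smirnov distance, the total variation distance and the Kullback--Leibler divergence in nats.

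\subsection{Split Conformal Prediction with a Hidden Feature}

The features are $X=(Z,A)$, where $Z$ takes values in a Polish space $\mathcal Z$ and $A\in\{1,\dots,K\}$ is the \emph{group}. Only $Z$ is available at prediction time. We fix a measurable base score $s(z,y)$, set $S\coloneqq s(Z,Y)$, and denote by $P_x$ the law of $S$ given $X=x$.

\begin{assumption}[Sampling]\label{ass}
The $n$ calibration points and the test point $(X,Y)$ are i.i.d., and each $P_x$ is atomless.
\end{assumption}

\begin{definition}[Blind Correction]
A blind correction is a measurable map $g:\mathcal Z\times\R\to\R$, fixed before calibration. The corrected score is $\widehat S\coloneqq g(Z,S)$.
\end{definition}

Let $\widehat S_{(1)}\le\dots\le\widehat S_{(n)}$ be the corrected calibration scores, and let $\widehat S_{(n+1)}\coloneqq+\infty$. With $k=\lceil(n+1)(1-\alpha)\rceil$, the split conformal region is
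\[
\widehat C_{1-\alpha}(z)\coloneqq\{y: g(z,s(z,y))\le\widehat S_{(k)}\}.
\]
Its marginal coverage is at least $1-\alpha$. Following \citet{laplante}, we measure conditional validity by the gap
\[
\Delta_n(x)\coloneqq\sup_{\alpha\in(0,1)}\left|\Prob\big(Y\in\widehat C_{1-\alpha}(Z)\mid X=x\big)-\Prob\big(Y\in\widehat C_{1-\alpha}(Z)\big)\right|,
\]
in which the probabilities also average over the calibration data. The conditioning includes the hidden group. Lemma~1 of that paper states that, for i.i.d.\ data,
\begin{equation}\label{eq:ks}
\Delta_n(x)\le d_{KS}\big(F_{\widehat S\mid X=x},F_{\widehat S}\big).
\end{equation}

\subsection{Blind Pivotal Scores}

The difficulty is already present when $Z$ is constant. Outside Subsection~\ref{sub:plugin} we therefore drop $z$, assume that every group has positive probability, and write $P_1,\dots,P_K$ for the conditional laws of $S$.

A nondecreasing blind correction is of no use. If $g$ is nondecreasing and $g(S)$ is atomless, then $\{g\le g(t)\}$ and $(-\infty,t]$ differ by a null set, so $g(S)$ is pivotal only if $S$ was. Non-monotone corrections can succeed.

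\begin{illustration}
Take the two extreme members of the Laplace model in Illustration~1 of \citet{laplante}, so that $s(y)=|y|$ and $P_a=\mathrm{Exp}(a)$ for $a=1,2$. Let $g(t)=|2e^{-t}-1|$. For $\tau\in(0,1)$,
\[
P_a(g\le\tau)=\Big(\frac{1+\tau}{2}\Big)^a-\Big(\frac{1-\tau}{2}\Big)^a=\tau .
\]
The corrected score is exactly pivotal and never looks at $A$. The accepted values of $S$ now form the interval $[\ln\frac{2}{1+\tau},\ln\frac{2}{1-\tau}]$, described by two thresholds instead of one.
\end{illustration}

\begin{definition}[Cuts]
The cuts of a set $C\subseteq\R$ are its boundary points. Their number is denoted by $\cut(C)\in\{0,1,\dots,\infty\}$.
\end{definition}

A sublevel set of the PIT correction has at most one cut. A set with $m$ cuts has between $m/2$ and $m+1$ connected components. In the outcome space, each component is a band between two contours of the base score.

\subsection{From Scores to Nested Families}

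\begin{definition}[$\eps$-Pivotal Family]
Let $I\subseteq[0,1]$ be a closed interval and let $\eps\ge0$. A family $(C_\tau)_{\tau\in I}$ of Borel subsets of $\R$ is $\eps$-pivotal on $I$ for $P_1,\dots,P_K$ if $C_\tau\subseteq C_{\tau'}$ whenever $\tau\le\tau'$, and
\[
|P_a(C_\tau)-\tau|\le\eps\qquad\text{for all }\tau\in I\text{ and all }a.
\]
\end{definition}

The next lemma is a converse to \eqref{eq:ks}. It lets us state lower bounds for nested families and transfer them to conformal regions.

\begin{lemma}[Small Gaps Give Pivotal Families]\label{lem:family}
Suppose that Assumption~\ref{ass} holds and that $g(S)$ has a continuous distribution function $F$. Then the sets $C_\tau\coloneqq\{t:F(g(t))\le\tau\}$ are $\eps$-pivotal on $[0,1]$ with $\eps=\max_a\Delta_n(a)+3n^{-1/3}$, and
\[
\frac1n\sum_{k=1}^n\E\Big[\cut\big(\{g\le\widehat S_{(k)}\}\big)\Big]=\int_0^1\cut(C_\tau)\,d\tau .
\]
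\end{lemma}

Appendix~\ref{pf:family} contains the proof.

\section{Related Work}

\paragraph{Corrections That Use the Features.}
Conditional distribution functions normalize the response in \citet{dcp}, a density score in \citet{hpd}, and an arbitrary base score in \citet{laplante}. \citet{romano} equalize coverage by calibrating within each group. All of these methods evaluate the conditioning variable at the test point.

\paragraph{Hidden Attributes.}
\citet{bao} calibrate regions at a prescribed level when a sensitive attribute is missing at test time. In fair regression without the attribute, \citet{dg} show that demographic parity is generally incompatible with preserving order, which is the counterpart of our observation on monotone corrections. They also show that optimal fair classifiers at different costs need not be nested. Our obstruction concerns all nested families that satisfy the constraint, whatever their accuracy.

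\paragraph{Common Pivots.}
Repeated use of the convexity theorem of \citet{lyapunov} gives a statistic that is uniform under finitely many atomless laws. \citet{zrw} use simultaneous transport to characterize when such an exact $p$-value can have power against given alternatives. We ask how complicated its sublevel sets must be.

\paragraph{Consensus Division.}
\citet{hr} show that $K$ cuts bisect $K$ atomless measures at once. \citet{sw} show that for each $\tau$ a union of at most $K$ intervals has probability $\tau$ under all of them. \citet{alon} divides the line into $M$ parts, each of probability $1/M$ under every measure, with $K(M-1)$ cuts in total. When $M$ is a power of two this follows by repeated bisection. Our upper bound is that standard construction with the cuts counted one region at a time. The optimality of Alon's total does not bound the complexity of an individual region, since different regions may use different cuts.

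\paragraph{Re-pairing Brackets.}
The closest lower bound we know is due to \citet{cv}. They erase a well-formed word of $N$ brackets, one opening and one later closing bracket at a time, and count the erased segments. This is a discrete form of our problem with $K=2$ and an additional order constraint. They prove that $O(\log N)$ segments suffice and that $\Omega(\sqrt{\log N/\log\log N})$ can be needed at some moment. Their proof uses the order constraint. Our bounds dispense with it and are almost quadratically larger. Theorem~\ref{thm:lower} also holds for the average level and grows linearly with $K$. The proof of Theorem~\ref{thm:pair} shares one idea with theirs: while a long run of one sign is erased, equally many symbols of the other sign must be erased.

\section{Theoretical Construction and Guarantees}\label{sec:upper}

\subsection{The Bisection Correction}

The binary digits of the PIT of $t$ record whether $t$ lies above the median, then above the median of its half, and so on. We replace each median by a simultaneous bisection of the $K$ laws.

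Call $H\subseteq\R$ a \emph{$K$-cut set} if, for some $t_1\le\dots\le t_K$, it is a union of some of the intervals $(-\infty,t_1],(t_1,t_2],\dots,(t_K,\infty)$. Given a $K$-cut set $H_\omega$ for each binary word $\omega$ of length less than $L$, define
\[
E_\varnothing\coloneqq\R,\qquad E_{\omega0}\coloneqq E_\omega\cap H_\omega,\qquad E_{\omega1}\coloneqq E_\omega\setminus H_\omega .
\]
Each $t$ lies in exactly one $E_\omega$ with $\omega$ of length $L$. Let $k(t)\in\{0,\dots,2^L-1\}$ be the integer with binary digits $\omega$. With $\Phi$ the standard normal distribution function, which serves only to break ties, put
\begin{equation}\label{eq:g}
g(t)\coloneqq2^{-L}\big(k(t)+\Phi(t)\big).
\end{equation}
Let $\mathcal G_{K,L}$ be the countable class of such maps in which all the points $t_i$ are rational.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $K,L\ge1$. Every $g\in\mathcal G_{K,L}$ is injective, and each of its sublevel sets has at most $KL+1$ cuts. For any atomless laws $P_1,\dots,P_K$ on $\R$, some $g\in\mathcal G_{K,L}$ satisfies
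\begin{equation}\label{eq:upper}
\max_a\sup_{\tau\in[0,1]}|P_a(g\le\tau)-\tau|<2^{-L}.
\end{equation}
In particular, for each $\eps\in(0,1)$ there is an $\eps$-pivotal family on $[0,1]$ whose sets have at most $K\lceil\log(1/\eps)\rceil+1$ cuts.
\end{theorem}

Appendix~\ref{pf:upper} contains the proof.

\subsection{Plug-in Estimation}\label{sub:plugin}

We now restore the visible features. Let $x\mapsto\widehat P_x$ be a Markov kernel with atomless values that estimates $P_x$, fitted on separate training data in which $A$ is recorded. We treat it as fixed. Enumerate $\mathcal G_{K,L}$, and let $g(z,\cdot)$ be the first element satisfying \eqref{eq:upper} for $\widehat P_{(z,1)},\dots,\widehat P_{(z,K)}$. The group is then needed neither for calibration nor for prediction.

\begin{corollary}[Plug-in Conditional Coverage]\label{cor:plugin}
Suppose that Assumption~\ref{ass} holds, and let
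\[
e(x)\coloneqq\min\big\{d_{TV}(P_x,\widehat P_x),\ (KL+1)\,d_{KS}(P_x,\widehat P_x)\big\}.
\]
Then $g$ is a blind correction, and for every $n$,
\[
\Delta_n(x)\le2^{1-L}+e(x)+\E[e(X)],\qquad
\E[\Delta_n(X)]\le2^{1-L}+\sqrt{2\,\E\big[D_{KL}(P_X\,\|\,\widehat P_X)\big]} .
\]
\end{corollary}

Appendix~\ref{pf:plugin} contains the proof.

Up to the term $2^{1-L}$, these are the total variation and Kullback--Leibler guarantees of the PIT correction that sees $A$. The cost of blindness appears in the shape of the regions.

\section{Lower Bounds}

\subsection{The Logarithmic Factor Is Necessary}\label{sub:main}

Set $\rho(K)\coloneqq\lfloor\log(K+2)\rfloor$.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every integer $q\ge1$ there are $c_q,\eps_q>0$ with the following property. For all $K\ge2$ and $0<\eps\le\eps_q$, there are laws $P_1,\dots,P_K$ with compactly supported $C^\infty$ densities such that every family that is $\eps$-pivotal on an interval $I$ of length $1/q$ satisfies
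\begin{equation}\label{eq:lower}
\frac1{|I|}\int_I\cut(C_\tau)\,d\tau\ \ge\ c_q\,\frac{K\log(1/\eps)}{\lg^{(\rho(K))}(1/\eps)} .
\end{equation}
\end{theorem}

Appendix~\ref{pf:lower} contains the proof.

The denominator is $\log\log(1/\eps)$ for two groups and $\log\log\log(1/\eps)$ for six. It equals $1$ once $K+2\ge2^{\log^*(1/\eps)}$. In that range, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case number of cuts is
\[
\Theta\big(K\log(1/\eps)\big),
\]
whether it is averaged or maximized over levels. Without nestedness, $2K$ cuts would give $\eps=0$. Restricting attention to coverage levels in $[0.9,0.95]$, say, changes only the constants.

We outline the argument for two groups. One law is spread evenly along the line and acts as a clock. The other is a mixture of combs with narrow teeth, in which finer combs have geometrically larger weights. Fix one comb. The finer combs are covered at the pace of the clock, because a set with few cuts cannot tell them from it. The coarser combs have little total weight, and by nestedness that weight can be spent only once. The two laws can therefore agree only if the chosen comb is also covered steadily. One of its teeth is then partly covered at a fixed proportion of the levels, and that tooth contains a cut.

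This argument loses a factor $\log\log(1/\eps)$, because each cut can disturb all the combs and their scales must be kept apart. With more groups we use a tree of clocks, each driving its children. A cut then affects only the clocks above it in the tree, and each additional layer replaces the loss by its logarithm.

Lemma~\ref{lem:family} and Theorem~\ref{thm:lower} with $q=1$ and $s(y)=y$ give at once a statement about all scores that ignore the group.

\begin{corollary}[Conformal Regions]
Let $K\ge2$, $0<\eps\le\eps_1$ and $n\ge(6/\eps)^3$. There is a law of $(A,Y)$, with $A$ uniform and $Y$ real, such that every score $g(Y)$ with a continuous distribution function and $\max_a\Delta_n(a)\le\eps/2$ satisfies
\[
\frac1n\sum_{k=1}^n\E\Big[\cut\big(\widehat C_{k/(n+1)}\big)\Big]\ \ge\ c_1\,\frac{K\log(1/\eps)}{\lg^{(\rho(K))}(1/\eps)} .
\]
\end{corollary}

A fixed H\"older condition, such as the one assumed by \citet{laplante} for estimation, does not remove the obstruction.

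\begin{corollary}[Nearly Uniform Densities]\label{cor:smooth}
Fix integers $q,\beta\ge1$ and $\delta>0$. There are $c,\eps_0>0$ such that the following holds whenever $K\ge3$ and $0<\eps\le\min\{\eps_0,K^{-3\beta-6}\}$. The conclusion of Theorem~\ref{thm:lower}, with $c$ and $\rho(K-1)$ in place of $c_q$ and $\rho(K)$, is satisfied by laws on $[0,1]$ whose densities obey $\|f_a-1\|_{C^\beta[0,1]}\le\delta$.
\end{corollary}

Appendix~\ref{pf:smooth} contains the proof.

\begin{remark}
These bounds concern deterministic scores and the two-sided gap. If over-coverage is free, one may threshold $S$ at the largest of the $K$ group quantiles. If coverage may be averaged over external noise, the noise itself is a pivotal score.
\end{remark}

\subsection{One Pair of Distributions for All Accuracies}\label{sub:pair}

The laws in Theorem~\ref{thm:lower} depend on $\eps$. For the worst level, a fixed pair suffices. Start from $[0,1]$. At generation $k=0,1,\dots$, remove from the center of each of the $2^k$ current intervals an open interval of length $2^{-k-1}/((k+1)(k+2))$. What remains is a Cantor set $\mathcal K$ of Lebesgue measure $1/2$.

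\begin{theorem}[A Fixed Hard Pair]\label{thm:pair}
Let $P_1$ be uniform on $\mathcal K$, and let $P_2$ be uniform on $[0,1]\setminus\mathcal K$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item There is $c>0$ such that, for all sufficiently small $\eps>0$, every $\eps$-pivotal family on $[0,1]$ contains a set with at least $c\log(1/\eps)/\log\log(1/\eps)$ cuts.
\item In every $0$-pivotal family on $[0,1]$, the levels $\tau$ at which $C_\tau$ has infinitely many connected components are dense.
\end{enumerate}
\end{theorem}

Appendix~\ref{pf:pair} contains the proof.

\subsection{A Consequence for Re-pairing Brackets}\label{sub:brackets}

A word over $\{+,-\}$ is \emph{well-formed} if it has equally many symbols of each sign and no prefix has an excess of minuses. A \emph{re-pairing} erases the word by moves that each remove one plus and one minus to its right. Its \emph{width} is the largest number of maximal runs of erased positions present at any time.

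\begin{corollary}[Width of Well-Formed Words]\label{cor:brackets}
There is $c>0$ such that, for every sufficiently large even $N$, some well-formed word of length $N$ has no re-pairing of width less than $c\log N/\log\log N$.
\end{corollary}

Appendix~\ref{pf:brackets} contains the proof.

Theorem~5 in the arXiv version of \citet{cv} concerns a language recognized by a one-counter automaton with $n+2$ states. It says that every nondeterministic finite automaton with the same Parikh image has $n^{\Omega(w)}$ states, where $w$ is the optimal width of any chosen well-formed word of length $O(\sqrt n)$. Corollary~\ref{cor:brackets} thus raises their bound $n^{\Omega(\sqrt{\log n/\log\log n})}$ to $n^{\Omega(\log n/\log\log n)}$. The upper bound is $n^{O(\log n)}$ \citep{atig}.

\section*{Conclusion and Perspectives}

A score can be made independent of a discrete feature that it never sees. Its regions then fragment, and asking one score to serve all levels multiplies the number of pieces by essentially $\log(1/\eps)$. When the feature is visible, the same request costs nothing.

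For fixed $K$, our bounds still differ by the factor $\lg^{(\rho(K))}(1/\eps)$, and we do not know which is closer to the truth. We make no claim about the volume of the regions in Theorem~\ref{thm:upper}, which may be unbounded. Nor is that construction efficient for large $K$, since simultaneous bisection is PPA-complete in general \citep{frg}. It would be useful to attain the same number of cuts in polynomial time, and to identify the parametric models in which $O(K)$ cuts suffice at all levels.

\newpage
\appendix

\section{Proofs}

For a nested family and an open set $O$, the number of cuts of $C_\tau$ in $O$ is a Borel function of $\tau$. Indeed, it is at least $k$ exactly when $O$ contains $k$ disjoint open intervals with rational endpoints that each meet both $C_\tau$ and its complement. For a given interval, this happens on an interval of values of $\tau$.

\subsection{Proof of Lemma~\ref{lem:family}}\label{pf:family}

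\begin{proof}
The variable $F(\widehat S)$ is uniform, and $F$ takes only countably many values on its intervals of constancy. Almost surely no calibration score lies in such an interval. Hence $\{g\le\widehat S_{(k)}\}=C_{B_k}$, where $B_k\coloneqq F(\widehat S_{(k)})$ is the $k$-th order statistic of $n$ independent uniform variables. The average of the laws of $B_1,\dots,B_n$ is uniform, which gives the identity.

Fix $a$, and set $G(\tau)\coloneqq P_a(C_\tau)$ and $t\coloneqq n^{-1/3}$. Taking $1-\alpha=k/(n+1)$ in the definition of the gap, and using Chebyshev's inequality with $\mathrm{Var}(B_k)\le1/(4n)$, we get for $1\le k\le n$
\[
\Big|\E[G(B_k)]-\frac{k}{n+1}\Big|\le\Delta_n(a),\qquad
\Prob\Big(\Big|B_k-\frac k{n+1}\Big|\ge t\Big)\le\frac t4 .
\]
If $\tau+3t<1$, take $k=\lceil(n+1)(\tau+t)\rceil$. Then $k/(n+1)\le\tau+2t<1$. Since $G$ is nondecreasing with values in $[0,1]$,
\[
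G(\tau)\le\E[G(B_k)]+\Prob(B_k<\tau)\le\tau+\Delta_n(a)+3t .
\]
This bound is trivial if $\tau+3t\ge1$. The lower bound follows symmetrically, with $k=\lfloor(n+1)(\tau-t)\rfloor$ when $\tau>3t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

\begin{proof}
A map of the form \eqref{eq:g} is injective, because the fractional part of $2^Lg(t)$ is $\Phi(t)$. It takes values in $(0,1)$. For $\tau\in[0,1)$ and $j=\lfloor2^L\tau\rfloor$,
\[
\{g\le\tau\}=\{k<j\}\cup\big(\{k=j\}\cap\{\Phi\le2^L\tau-j\}\big).
\]
To compare $k(t)$ with $j$, it suffices to follow the $L$ binary digits of $j$ until the first disagreement. So $\{k<j\}$ and $\{k=j\}$ are Boolean combinations of the $L$ sets $H_\omega$ indexed by the proper prefixes of those digits. The boundary of a Boolean combination lies in the union of the boundaries. Hence $\cut(\{g\le\tau\})\le KL+1$.

The theorem of \citet{hr} states that, for a finite atomless measure $\mu$ on $[0,1]$ and $f_1,\dots,f_K\in L^1(\mu)$, there are $0=t_0\le t_1\le\dots\le t_{K+1}=1$ with $\sum_{i=0}^K(-1)^i\int_{t_i}^{t_{i+1}}f_a\,d\mu=0$ for all $a$. Identify $\R$ with $(0,1)$ by an increasing homeomorphism. Given $K$ finite atomless measures, take $\mu$ to be their sum and the $f_a$ to be their densities. This yields a $K$-cut set that carries half of each measure.

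Recursively, choose $H_\omega$ to bisect the restrictions of $P_1,\dots,P_K$ to $E_\omega$. Then $P_a(k=j)=2^{-L}$ for all $a$ and $j$. The function $\tau\mapsto P_a(g\le\tau)$ is nondecreasing and equals $\tau$ at the multiples of $2^{-L}$, so it is everywhere at distance less than $2^{-L}$ from $\tau$. It is continuous, since $g$ is injective and $P_a$ is atomless. By compactness, \eqref{eq:upper} holds.

Finally, move the finitely many endpoints of the sets $H_\omega$ to nearby rationals. This changes $g$ only on a set of arbitrarily small probability under every $P_a$, so the strict inequality persists.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:plugin}}\label{pf:plugin}

\begin{proof}
For a fixed element of $\mathcal G_{K,L}$, the supremum in \eqref{eq:upper} can be taken over rational $\tau$, so it is measurable in $z$. Thus $g$ is jointly measurable.

A set with $m$ cuts is, up to finitely many points, a disjoint union of intervals with at most $m$ finite endpoints in total. Its probabilities under two atomless laws therefore differ by at most $m$ times their Kolmogorov--Smirnov distance. It follows that
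\[
|F_{\widehat S\mid X=x}(\tau)-\tau|\le2^{-L}+e(x),\qquad\tau\in[0,1].
\]
Averaging over $X$ gives $|F_{\widehat S}(\tau)-\tau|\le2^{-L}+\E[e(X)]$. The first bound now follows from \eqref{eq:ks}. The second follows from the first by the inequalities of Pinsker and Jensen.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We prove a lemma on functions of small variation, then build and analyze the tree of clocks, and finally choose its parameters. Write $\|y\|$ for the distance from $y\in\R$ to the nearest integer.

\begin{lemma}\label{lem:integer}
Let $I$ be a compact interval, and let $N>0$ be such that $N|I|$ is an integer. If $\gamma:I\to\R$ has total variation at most $\eta$, then
\[
\int_I\big\|N(\tau+\gamma(\tau))\big\|\,d\tau\ \ge\ \frac{|I|}4-\eta .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be a primitive of $y\mapsto\|Ny\|$. It is $\frac12$-Lipschitz, and $\Psi(y+|I|)-\Psi(y)=|I|/4$ for every $y$. Take a partition $\tau_0<\dots<\tau_k$ of $I$, and put $\gamma_i\coloneqq\gamma(\tau_i)$. By telescoping,
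\begin{align*}
\sum_{i<k}\int_{\tau_i}^{\tau_{i+1}}\|N(\tau+\gamma_i)\|\,d\tau
&=\Psi(\tau_k+\gamma_k)-\Psi(\tau_0+\gamma_0)-\sum_{i<k}\big[\Psi(\tau_{i+1}+\gamma_{i+1})-\Psi(\tau_{i+1}+\gamma_i)\big]\\
&\ge\Psi(\tau_k+\gamma_0)-\Psi(\tau_0+\gamma_0)-\frac\eta2-\frac\eta2=\frac{|I|}4-\eta .
\end{align*}
The left-hand side differs from the integral in the statement by at most $N\eta$ times the mesh. Let the mesh tend to zero.
\end{proof}

Fix integers $q,r\ge1$ and $b_1,\dots,b_r\ge2$. Put $p_h\coloneqq2$ for $h<r$, and $p_r\coloneqq1$. Starting from $J_0=T_0=1$, define for $1\le h\le r$
\begin{equation}\label{eq:param}
\begin{gathered}
J_h\coloneqq p_hb_hJ_{h-1},\qquad W_h\coloneqq2^{h+5}q,\qquad\Lambda_h\coloneqq2^{h+1}J_hW_h,\\
R_h\coloneqq\Lambda_hT_{h-1},\qquad T_h\coloneqq R_h^{\,b_h-1}T_{h-1}.
\end{gathered}
\end{equation}
Note that $\Lambda_h$ increases with $h$ and that $W_h\le\Lambda_h\le R_h$. Fix a $C^\infty$ probability density $\varphi$ with compact support in $(0,1)$.

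\begin{proposition}[Tree of Clocks]\label{prop:tree}
There are an integer $H\le2qJ_rT_r$ and $2^{r+1}-2$ laws, each a mixture of the densities $\varphi(\cdot-i)$ with $0\le i<H$, that have the following property. Let $(C_\tau)$ be $\eps$-pivotal for these laws on an interval $I$ of length $1/q$, with $\eps\le1/(80rqT_r)$. Then the number $m(\tau)$ of cuts of $C_\tau$ in $(0,H)$ satisfies
\[
\frac1{|I|}\int_Im(\tau)\,d\tau\ge\frac{J_r}{24}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the tree and its layout.}
Consider a tree whose root $o$ has height $r$. A node $v$ of height $h\ge1$ has children $(v,p,j)$ of height $h-1$, with \emph{port} $p\in\{1,\dots,p_h\}$ and \emph{scale} $j\in\{0,\dots,b_h-1\}$. Nodes of height $0$ are leaves. A node of height $h$ has $J_h$ leaves below it, a leaf being counted as below itself. We write $\pa(c)$ for the parent of $c$.

We attach to each node a word whose letters are nodes. The word of a leaf $\ell$ is the single letter $\ell$. For $v$ of height $h\ge1$, write the letter $v$ exactly $R_h^{b_h-1}$ times. Then, for each child $c=(v,p,j)$, insert a copy of the word of $c$ after the $i$-th letter $v$ whenever $R_h^{b_h-1-j}$ divides $i$. Copies inserted at the same place follow one another in any order. The word of $v$ thus contains $R_h^{\,j}$ copies of the word of $c$.

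Concatenate $q$ copies of the word of $o$. Let $H$ be the resulting length, and identify the $i$-th letter with the \emph{cell} $(i-1,i)$. A \emph{block} of $v$ is the open interval spanned by one copy of the word of $v$. All blocks of nodes of a given height are pairwise disjoint. The number $N_v$ of blocks of $v$ satisfies
\[
N_o=q,\qquad N_{(v,p,j)}=N_vR_h^{\,j}\quad\text{for $v$ of height $h$}.
\]
Since $T_h=\prod_{i\le h}R_i^{b_i-1}$, a leaf $\ell$ below a node $v$ of height $h$ satisfies
\begin{equation}\label{eq:N}
N_\ell\le N_vT_h\le qT_r .
\end{equation}
Each letter $v$ occurs at most $N_vT_h\le qT_r$ times, and there are at most $2J_r$ nodes. Hence $H\le2qJ_rT_r$.

Let $\lambda_v$ be the equal-weight mixture of the translates of $\varphi$ to the cells that carry the letter $v$. Let $m_v(\tau)$ be the number of cuts of $C_\tau$ in the blocks of $v$. For $c\ne o$, set
\[
d_c(\tau)\coloneqq\lambda_c(C_\tau)-\lambda_{\pa(c)}(C_\tau).
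\]
We use two facts about $d_c$. First, by nestedness it is a difference of two nondecreasing functions with values in $[0,1]$, so its total variation is at most $2$. Second,
\begin{equation}\label{eq:disc}
|d_c(\tau)|\le\frac{m_{\pa(c)}(\tau)}{N_c}.
\end{equation}
To see this, read a block of $v=\pa(c)$ from left to right. The measures $\lambda_v$ and $\lambda_c$ take turns accumulating mass $1/N_c$, and they have equally many turns. So the difference of their distribution functions is at most $1/N_c$ in absolute value, and it vanishes at the endpoints of the block. Both measures are carried by the blocks of $v$. If $m_v(\tau)$ is finite, then $d_c(\tau)$ is a sum of values of this difference at the cuts inside those blocks, with coefficients in $\{-1,0,1\}$. This proves \eqref{eq:disc}.

\medskip
\emph{Step 2: the laws.}
A node of height $h-1$ is determined by the ports and the scales $(j_r,\dots,j_h)$ along its path from the root. An \emph{$h$-channel} is the set of all nodes of height $h-1$ with a given sequence of ports. There are $2^{r-h}$ $h$-channels, hence $2^r-1$ channels in all.

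List an $h$-channel as $c_1,\dots,c_\kappa$ in the lexicographic order of $(j_r,\dots,j_h)$, and attach to it the two laws
\[
P^+\coloneqq\frac{\sum_{i=1}^\kappa W_h^{\,i}\,\lambda_{c_i}}{\sum_{i=1}^\kappa W_h^{\,i}},\qquad
P^-\coloneqq\frac{\sum_{i=1}^\kappa W_h^{\,i}\,\lambda_{\pa(c_i)}}{\sum_{i=1}^\kappa W_h^{\,i}} .
\]
These are the $2^{r+1}-2$ laws of the statement. For the unique $r$-channel, $P^-=\lambda_o$. For every channel, $|P^+(C_\tau)-P^-(C_\tau)|\le2\eps$. Thus, for $\tau\in I$,
\begin{equation}\label{eq:constraint}
|\lambda_o(C_\tau)-\tau|\le\eps,\qquad\Big|\sum_{i=1}^\kappa W_h^{\,i}\,d_{c_i}(\tau)\Big|\le4\eps W_h^{\,\kappa}.
\end{equation}

In passing from $c_k$ to $c_{k+1}$, one scale $j_t$ with $t\ge h$ increases by one, and the scales $j_{t-1},\dots,j_h$ drop from their largest values to zero. Therefore
\[
\frac{N_{c_{k+1}}}{N_{c_k}}=R_t\,\frac{T_{h-1}}{T_{t-1}}=\Lambda_tT_{h-1}\ge\Lambda_hT_{h-1}.
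\]
Together with \eqref{eq:N}, this shows that every leaf $\ell$ below $c_k$ satisfies
\begin{equation}\label{eq:sep}
\frac{N_\ell}{N_{c_i}}\le\Lambda_h^{-(i-k)}\quad\text{for }i>k,\qquad\qquad
N_\ell W_h^{\,\kappa-k}\le N_{c_\kappa}T_{h-1}\le qT_r .
\end{equation}

\medskip
\emph{Step 3: each node follows its parent.}
For the node $c_k$ of an $h$-channel, define
\[
\gamma_{c_k}\coloneqq-\sum_{i<k}W_h^{\,i-k}d_{c_i},\qquad e_{c_k}\coloneqq d_{c_k}-\gamma_{c_k}.
\]
The total variation of $\gamma_{c_k}$ is at most $2/(W_h-1)\le4/W_h=2^{-h}/(8q)$. Dividing the second inequality of \eqref{eq:constraint} by $W_h^k$ gives
\[
|e_{c_k}|\le4\eps W_h^{\,\kappa-k}+\sum_{i>k}W_h^{\,i-k}|d_{c_i}| .
\]
By \eqref{eq:disc} and \eqref{eq:sep}, every leaf $\ell$ below $c_k$ then satisfies
\begin{equation}\label{eq:one}
N_\ell|e_{c_k}|\le4\eps qT_r+\sum_{i>k}\Big(\frac{W_h}{\Lambda_h}\Big)^{i-k}m_{\pa(c_i)} .
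\end{equation}

Let $\ell[h]$ denote the node of height $h-1$ on the path from the root to the leaf $\ell$, so that $\ell[1]=\ell$. We fix $h$ and sum \eqref{eq:one} over all leaves. Each $c_k$ has $J_{h-1}$ leaves below it, and $W_h/\Lambda_h\le1/2$. So each node $c$ of height $h-1$ contributes $m_{\pa(c)}$ with total coefficient at most $2J_{h-1}W_h/\Lambda_h$. Each node of height $h$ has $p_hb_h$ children, and the blocks at height $h$ are disjoint, so $\sum_cm_{\pa(c)}\le p_hb_h\,m$. Consequently,
\begin{equation}\label{eq:layer}
\sum_\ell N_\ell|e_{\ell[h]}|\le4\eps qT_rJ_r+\frac{2J_hW_h}{\Lambda_h}\,m=4\eps qT_rJ_r+2^{-h}m .
\end{equation}

\medskip
\emph{Step 4: each leaf follows the level.}
Telescoping along the path from the root to a leaf $\ell$ gives
\[
\lambda_\ell(C_\tau)=\tau+\Gamma_\ell(\tau)+\mathcal E_\ell(\tau),\qquad
\Gamma_\ell\coloneqq\sum_{h=1}^r\gamma_{\ell[h]},\qquad
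\mathcal E_\ell(\tau)\coloneqq\lambda_o(C_\tau)-\tau+\sum_{h=1}^re_{\ell[h]}(\tau).
\]
The total variation of $\Gamma_\ell$ is at most $1/(8q)=|I|/8$. By \eqref{eq:N}, \eqref{eq:constraint}, \eqref{eq:layer} and the assumption on $\eps$,
\begin{equation}\label{eq:total}
\sum_\ell N_\ell|\mathcal E_\ell(\tau)|\le(4r+1)\eps qT_rJ_r+m(\tau)\le\frac{J_r}{16}+m(\tau).
\end{equation}

\medskip
\emph{Step 5: counting cuts.}
The blocks of a leaf $\ell$ are $N_\ell$ cells of equal $\lambda_\ell$-mass. If $m_\ell(\tau)=0$, each of them is contained in $C_\tau$ or disjoint from it, so $N_\ell\lambda_\ell(C_\tau)$ is an integer. In every case $\|N_\ell\lambda_\ell(C_\tau)\|\le m_\ell(\tau)/2$, and hence
\[
\big\|N_\ell(\tau+\Gamma_\ell(\tau))\big\|\le\frac{m_\ell(\tau)}2+N_\ell|\mathcal E_\ell(\tau)| .
\]
Since $q$ divides $N_\ell$, Lemma~\ref{lem:integer} shows that the average of the left-hand side over $I$ is at least $1/8$. Sum over the $J_r$ leaves, and use $\sum_\ell m_\ell\le m$ together with \eqref{eq:total}:
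\[
\frac{J_r}8\le\frac{J_r}{16}+\frac32\cdot\frac1{|I|}\int_Im(\tau)\,d\tau .
\]
This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\rho=\rho(K)\ge2$, $L\coloneqq\log(1/\eps)$ and $\xi\coloneqq\lg^{(\rho)}(1/\eps)=\lg^{(\rho-1)}L$. Let
\[
D\coloneqq\Big\lfloor\frac{L}{B_q\,\xi}\Big\rfloor,
\]
where $B_q\ge1$ depends only on $q$ and is fixed below. Since $\xi\le\lg L$, we can choose $\eps_q\le1/2$, independently of $K$, so that $D\ge2$ whenever $\eps\le\eps_q$.

\emph{Choice of the tree.}
Set $b_1\coloneqq\max\{2,\lceil\lg^{(\rho-2)}D\rceil\}$. Then $b_1\le D$, and $\log b_1\le1+\lg^{(\rho-1)}D\le2\xi$. Write $D_0\coloneqq1$ and $D_h\coloneqq b_1\cdots b_h$. If $D_h>D/2$, stop and put $r\coloneqq h$. Otherwise set
\[
b_{h+1}\coloneqq\min\{2^{b_h},\lfloor D/D_h\rfloor\}\ge2 .
\]
The process ends with $D/2<D_r\le D$, and it ends as soon as the minimum is attained by the second term. If it had not stopped by step $\rho-1$, induction would give $b_h\ge\lg^{(\rho-1-h)}D$ for all $h\le\rho-1$. Then $b_{\rho-1}\ge D$, contradicting $D_{\rho-1}\le D/2$. Hence $r\le\rho-1$, and $2^{r+1}-2\le K$.

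\emph{Required accuracy.}
From \eqref{eq:param}, $T_h\le(\Lambda_hT_{h-1})^{b_h}$ and $\Lambda_h\le2^{3h+6}qD_h$. Therefore
\[
\frac{\log T_r}{D_r}\le\sum_{h=1}^r\frac{\log\Lambda_h}{D_{h-1}}
\le\sum_{h=1}^r\frac{3h+6+\log q+\log D_{h-1}}{D_{h-1}}+\log b_1+\sum_{h=2}^r\frac{\log b_h}{D_{h-1}} .
\]
As $D_{h-1}\ge2^{h-1}$, the first sum on the right is bounded in terms of $q$ alone. For $h\ge2$ we have $\log b_h\le b_{h-1}$, so the last sum is at most $\sum_{h\ge2}1/D_{h-2}\le2$. Using also $r\le D$, $\log b_1\le2\xi$ and $\xi\ge1$, we obtain
\[
\log(80rqT_r)\le B_qD\xi
\]
for a constant that depends only on $q$. This fixes $B_q$. By the definition of $D$, we have $\eps\le1/(80rqT_r)$, so Proposition~\ref{prop:tree} applies.

\emph{Using all the groups.}
Let $u\coloneqq\lfloor K/(2^{r+1}-2)\rfloor\ge K/2^{r+2}$. Place $u$ translates of the laws of Proposition~\ref{prop:tree} on the disjoint intervals $(0,H),(H,2H),\dots$, and give each remaining group a copy of one of these laws. An $\eps$-pivotal family for all $K$ laws is $\eps$-pivotal for each translate, and the cuts in different intervals are distinct. Since $J_r=2^{r-1}D_r>2^{r-2}D$,
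\[
\frac1{|I|}\int_I\cut(C_\tau)\,d\tau\ge\frac{uJ_r}{24}\ge\frac{KD}{384}\ge\frac{KL}{768\,B_q\,\xi}.
\]
This is \eqref{eq:lower}. For later use, note that $uJ_r\le KD/2$, so the total number of cells satisfies
\begin{equation}\label{eq:cells}
uH\le KDqT_r\le K/\eps^2 .
\end{equation}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}\label{pf:smooth}

\begin{proof}
Put $\eta\coloneqq\eps^{1/(3\beta+6)}$, so that $K\le1/\eta$. For $\eps_0$ small enough, Theorem~\ref{thm:lower} applies to $K-1$ groups at accuracy $\eta$. By \eqref{eq:cells}, its laws occupy at most $\eta^{-3}$ cells. Rescale them to $[0,1]$, obtaining laws $Q_a$ with densities $h_a$. Then $\|h_a-1\|_{C^\beta}\le B\eta^{-3\beta-3}$, where $B$ depends only on $\beta$ and $\varphi$.

Let $U$ be uniform on $[0,1]$, and let $\theta\coloneqq\eta^{3\beta+4}$. Define $P_a\coloneqq(1-\theta)U+\theta Q_a$ for $a<K$, and $P_K\coloneqq U$. Their densities satisfy $\|f_a-1\|_{C^\beta}\le B\eta$, which is at most $\delta$ for $\eps_0$ small enough. If $(C_\tau)$ is $\eps$-pivotal for $P_1,\dots,P_K$, then
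\[
|Q_a(C_\tau)-\tau|\le2\eps/\theta=2\eta^2\le\eta .
\]
So \eqref{eq:lower} holds with $(K-1,\eta)$ in place of $(K,\eps)$. The claim follows, since $\log(1/\eta)=\log(1/\eps)/(3\beta+6)$ and $1/\eta\le1/\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}\label{pf:pair}

\begin{proof}
Each of the $2^k$ closed intervals of generation $k$ has $P_1$-mass $2^{-k}$. The open interval removed from it, which we call a \emph{hole}, has $P_2$-mass
\[
y_k\coloneqq\frac{2^{-k}}{(k+1)(k+2)}\ge2^{-3k-2}.
\]
Say that a set \emph{splits} a hole if the hole meets both the set and its complement. The hole then contains a cut of the set.

\emph{Basic step.}
Let $[\tau_-,\tau_+]$ be an interval of levels of length $\delta>0$, and suppose that $C_{\tau_-}$ and $C_{\tau_+}$ each have at most $m$ cuts, with $m\ge1$. Put $k\coloneqq\lceil\log(18m/\delta)\rceil$, and suppose that $\eps\le y_k/8$. We claim that there are a hole $G$ disjoint from $C_{\tau_-}$ and a closed subinterval of levels, of length $y_k/2$, on which every $C_\tau$ splits $G$.

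The set $C_{\tau_+}\setminus C_{\tau_-}$ has $P_1$-mass at least $\delta-2\eps\ge\delta/2$. Up to finitely many points, it is a union of at most $2m+1\le3m$ open intervals. One of them has $P_1$-mass at least $\delta/(6m)\ge3\cdot2^{-k}$. That interval meets at least three intervals of generation $k$, so it contains one of them, together with its hole $G$.

The function $f(\tau)\coloneqq P_2(C_\tau\cap G)$ is nondecreasing, with $f(\tau_-)=0$ and $f(\tau_+)=y_k$. If $f(\tau)=0$ and $f(\tau')=y_k$, then
\[
y_k\le P_2(C_{\tau'}\setminus C_\tau)\le\tau'-\tau+2\eps .
\]
So the levels with $0<f(\tau)<y_k$ form an interval of length at least $y_k-2\eps\ge3y_k/4$. At each of these levels $C_\tau$ splits $G$, which proves the claim.

Now repeat the step inside the new interval of levels. Each new hole differs from the earlier ones, because it is disjoint from the set at the current left endpoint, and that set splits the earlier holes. Distinct holes are disjoint. After $i$ steps, every set whose level lies in the current interval therefore has at least $i$ cuts.

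\emph{Proof of (i).}
Suppose that every $C_\tau$ has at most $m$ cuts, with $m\ge1$, and start from $[0,1]$. The successive values of $k$ are $k_0=\lceil\log(18m)\rceil$ and $k_{i+1}=\lceil\log(36m/y_{k_i})\rceil$. They increase, and
\[
k_{i+1}\le k_i+2\log(k_i+2)+\log(72m).
\]
Choose an absolute constant $B$ such that $z\coloneqq B\log(m+1)$ satisfies $z\ge2\log((m+1)z+2)+\log(72m)$ for all $m\ge1$. By induction, $k_i\le(i+1)z$ for $i\le m$. If $\eps\le y_{k_m}/8$, then $m+1$ steps can be performed, which is impossible. Hence
\[
\log(1/\eps)\le3k_m+5\le3B(m+1)\log(m+1)+5,
\]
and (i) follows.

\emph{Proof of (ii).}
Suppose that $\cut(C_\tau)$ is finite for all $\tau$ in some closed interval of positive length. As $\eps=0$, the step can be repeated indefinitely within this interval, with a new value of $m$ each time. The nested closed intervals of levels have a common point $\tau$, and $\cut(C_\tau)=\infty$, a contradiction. So the levels with infinitely many cuts are dense. A set with infinitely many cuts is not a finite union of intervals.
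\end{proof}

\subsection{Proof of Corollary~\ref{cor:brackets}}\label{pf:brackets}

\begin{proof}
Let $M\coloneqq N/2$, and let $F_1,F_2$ be the distribution functions of the laws in Theorem~\ref{thm:pair}. Choose $2M$ distinct points $x_{a,i}$ with $(i-1)/M<F_a(x_{a,i})<i/M$, for $a\in\{1,2\}$ and $1\le i\le M$. The uniform law $Q_a$ on $x_{a,1},\dots,x_{a,M}$ satisfies $d_{KS}(P_a,Q_a)\le1/M$. Mark the points $x_{1,i}$ with $+$ and the points $x_{2,i}$ with $-$, and read them from left to right. Rotate this word cyclically so that it starts just after a minimum of its partial sums. The result is well-formed.

Consider a re-pairing of the rotated word with width $w$. In the original order, the erased points always form at most $w+1$ maximal runs. Let $C_\tau$ be the union of the convex hulls of these runs after $\lfloor M\tau\rfloor$ moves. These sets are nested, have at most $2w+2$ cuts, and satisfy $Q_a(C_\tau)=\lfloor M\tau\rfloor/M$. On each interval, $P_a$ and $Q_a$ differ by at most $2/M$. The family is therefore $\eps$-pivotal for $P_1,P_2$ with $\eps=(2w+3)/M$.

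If $w>\sqrt M$, there is nothing to prove. Otherwise the family is $(5/\sqrt M)$-pivotal, and Theorem~\ref{thm:pair}(i) gives $2w+2=\Omega(\log M/\log\log M)$.
\end{proof}

\end{document}
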